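# Minimum Training Latency of Strongly Convex Wireless Federated Learning with Heterogeneous Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to an absolute constant factor, the shortest time in which a wireless federated learning (FL) system can reach high accuracy. The objective is an $\ell_2$-regularized average of smooth convex sample losses, and the guarantee is worst-case over the data and the dimension. The devices have arbitrary processor speeds and static channel gains, and none holds more than half of the samples. They upload model-sized packets over a shared frequency-division uplink, and quantization error is ignored. We optimize jointly over the learning algorithm, the device selection, the local workloads and the bandwidth allocation. The minimum latency for relative error $\varepsilon$ is $\Theta(\max\{T_C,T_B,T_R\}\ln(1/\varepsilon))$, where three explicit time constants describe computation, bandwidth and response delay. Hence these resources need not be traded against each other. The lower bound covers randomized, asynchronous and update-aware protocols with arbitrary local iterations. The upper bound uses local updates of many sizes, each on its own time scale. In contrast, repeating one optimized round can lose a factor of order $N^{1/4}$ on $N$ identical devices, whatever the learning rule.

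**Index Terms:** Federated learning, system heterogeneity, latency minimization, lower bounds, variance reduction, resource allocation.

## I. Introduction

Federated learning (FL) trains a model on data that remain on edge devices [2]. In a wireless network the devices differ in data volume, processor speed and channel quality, and they compete for one uplink. A designer must decide who participates, how much each participant computes, and how the spectrum is divided. These decisions affect both the duration of a round and the number of rounds.

Work on wireless FL usually fixes a learning algorithm and optimizes resources against an upper bound on its error [4]–[6]. Selection can also depend on the current updates [7]. Zhu *et al.* [1] posed the total latency problem with heterogeneous local updates, using FedNova [3]. To handle the coupling between convergence and resources, they fixed the local workloads and the number of selected devices, and then optimized a single round. This approach does not show how far the resulting latency is from the best possible.

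Optimization theory provides sharp limits for individual resources. Consider $M$ samples on $N$ equal devices, with condition number $\kappa\ge M$. Each digit of accuracy costs on the order of $\sqrt\kappa$ rounds [8], $\sqrt{M\kappa}$ sample gradients [9]–[11], and $\sqrt{N\kappa}$ device contacts [10], [13]. The gradient count for $\kappa<M$ is treated in [12]. Wall-clock limits are known for finite sums on networks with dedicated links [14], and for stochastic gradient methods with unequal workers [15]–[17]. Unequal update periods for nonsmooth problems are studied in [18]. These works do not allocate a shared spectrum.

It is not evident that the separate limits can be met together. An accelerated mini-batch method makes about $\sqrt\kappa$ successive steps, each using about $\sqrt M$ fresh gradients. If few devices supply them, computation is slow. If many do, the uplink is congested. Computing in advance makes the gradients stale. We show that this conflict can be avoided. Our contributions are as follows.

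- We characterize the minimum high-accuracy latency up to an absolute constant (Theorem 2). The result assumes regularized smooth convex losses, static channels, model-sized packets and no device with a majority of the data. It is a dimension-independent worst-case bound, valid for every $\kappa\ge1$.
- We give one algorithm that meets the computation, bandwidth and delay limits simultaneously. We know of no earlier method that does so. Its schedule can be drawn before training starts.
- We prove that a fixed number of selected devices and a fixed local workload can cost a factor of order $N^{1/4}$. On the same system, rounds with full-batch local updates cost a factor of order $N$.

The algorithm builds on the anchor points of Katyusha [11], nested gradient differences [19], and the proximal step with several lags of Zhang and Jaillet [18]. The lower bound builds on Nesterov's chain [20], its division between parties [8], one chain per component [10], and random embeddings with a dead zone [9].

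Section II introduces the system and the algorithm, and Section III analyzes convergence. Section IV solves the latency problem. Section V treats round-based designs, and Section VI concludes.

## II. System Model

### A. Heterogeneous Federated Learning Model

An edge server coordinates $N$ devices. Device $n$ holds a set $\mathcal D_n$ of $m_n\ge1$ samples. Put $M=\sum_n m_n$ and $p_n=m_n/M$. The task is to find the minimizer $\theta^*\in\mathbb R^d$ of

$$F(\theta)=\frac\mu2\|\theta\|^2+\sum_{n=1}^N\Phi_n(\theta),\qquad \Phi_n=\frac1M\sum_{i\in\mathcal D_n}f_i. \tag{1}$$

**Assumption 1 (Smoothness and Convexity).** Every $f_i$ is convex and $L$-smooth, and $\kappa=L/\mu\ge1$.

No similarity between the local datasets is assumed.

### B. Heterogeneous Federated Optimization Algorithm

Time is divided into slots. In slot $t$ the server broadcasts a model $\theta(t)$. The parameters are a real number $H\ge1$ and powers of two satisfying

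$$2\le a_n,\qquad 2a_n\le k_n\le P. \tag{2}$$

Here $a_n$ is the shortest update period of device $n$, $k_n$ is its regular upload period, and $P$ is the period of full passes over the data. Device $n$ works at the *levels* $\mathcal H_n=\{a_n,2a_n,4a_n,\dots,P\}$.

An *$h$-block* is a set of slots $\{kh,\dots,(k+1)h-1\}$ with $k\in\mathbb Z$. For a sequence $w$, let $[w]_h(t)$ be its average over the $h$-block containing $t$, where slot $s$ has weight proportional to $e^{s/H}$. Define $\eta(h)=e^{2h/H}-1$ and

$$c_{n,h}=\frac{\mathbf 1_{h=a_n}+(h/P)^{1/4}+\mathbf 1_{h\le k_n}(h/k_n)^{1/2}}{11\,\eta(h)},\qquad C_n=1+\sum_{h\in\mathcal H_n}c_{n,h}. \tag{3}$$

Set $\theta(t)=x_n(t)=0$ for $t<0$. For $t\ge0$, device $n$ forms the anchors $X_{n,h}(t)=[x_n]_h(t-2h)$ and the local models

$$x_n(t)=\frac{[\theta]_{a_n}(t)+\sum_h c_{n,h}X_{n,h}(t)}{C_n},\qquad y_n(t)=\frac{[\theta]_{a_n}(t-2a_n)+\sum_h c_{n,h}X_{n,h}(t)}{C_n}. \tag{4}$$

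Thus $y_n$ predicts $x_n$ from older broadcasts. Write $Y_{n,a_n}=y_n$, and $Y_{n,h}=X_{n,h}$ for $h>a_n$.

**Definition 1.** For $h<P$, the *level-$h$ local update* of device $n$ for an $h$-block is

$$g_{n,h}=\frac{p_n}{e_{n,h}}\sum_{l=1}^{e_{n,h}}\big(\nabla f_{i_l}(Y_{n,h})-\nabla f_{i_l}(Y_{n,2h})\big),\qquad e_{n,h}=\big\lceil m_n(h/P)^{3/2}\big\rceil. \tag{5}$$

The indices $i_l$ are fresh, independent and uniform on $\mathcal D_n$. At the top level, $g_{n,P}=\nabla\Phi_n(Y_{n,P})$.

The points used in a level-$h$ update are constant on the $h$-block. They depend only on broadcasts completed before the *preceding* $h$-block begins. The device therefore has $h$ slots in which to compute and upload the update. Summed over the levels, the means of the updates telescope to $\nabla\Phi_n(y_n(t))$.

### C. Probabilistic Selection Policy

For every device, level and slot, draw an independent Bernoulli variable $\xi_{n,h}(t)$ with mean

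$$\rho_{n,h}=\begin{cases}h^{-1}(h/k_n)^{3/2},&h<k_n,\\ 1,&h\ge k_n.\end{cases} \tag{6}$$

Device $n$ is *selected* for an $h$-block if $\xi_{n,h}(t)=1$ in some slot of that block. For $h<k_n$ this has probability at most $(h/k_n)^{3/2}$. The server computes $\theta(t)$ from the linear equation

$$\mu\theta(t)+\sum_{h\in\{1,2,4,\dots,P\}}\beta_h\big(\theta(t)-\theta(t-h)\big)+\sum_n\sum_{h\in\mathcal H_n}\frac{\xi_{n,h}(t)}{\rho_{n,h}}\,g_{n,h}(t)=0, \tag{7}$$

where

$$\beta_h=\frac{\mu\big(\mathbf 1_{h=1}+(h/P)^{1/4}\big)}{8\,\eta(h)}+22L\sum_{n:\,2a_n=h}p_n\,\eta(a_n). \tag{8}$$

> **Algorithm 1: Multilevel local updates with device selection**
>
> **Input:** the parameters above and a number of slots $J$ divisible by $P$.
>
> **Server:** After a start signal and the warm-up slots $-P,\dots,-1$, compute and broadcast $\theta(t)$ by (7) for $t=0,\dots,J-1$.
>
> **Device $n$:** Maintain (4). For each $h$-block in $[0,J)$ for which it is selected, compute $g_{n,h}$ in the first half of the preceding $h$-block and upload it in the second half.
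>
> **Output:** the average $\hat\theta$ of $\theta(0),\dots,\theta(J-1)$ with weights proportional to $e^{t/H}$.

### D. System Latency Model

We use the three costs of [1], with static channels and a common downlink time.

*1) Local Calculation:* Evaluating one $f_i$ and its gradient at one point takes $\tau_n>0$ seconds of processor time on device $n$. This is the only access to the losses. Other arithmetic is free.

*2) Uplink Transmission:* A packet has $S$ bits and carries one vector in $\mathbb R^d$. As in [1], quantization error is ignored. With bandwidth $b$, device $n$ transmits at rate

$$r_n(b)=b\log_2(1+\Gamma_n/b), \tag{9}$$

where $\Gamma_n$ is its received power divided by the noise spectral density. The bandwidths may vary over time, but their sum never exceeds $B$.

*3) Broadcast:* A packet from the server reaches all devices after $t_D>0$ seconds, on a separate band. Devices are idle until the first broadcast arrives.

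The input of an operation is fixed when it starts, and its result is available when it ends. Operations may overlap, and a processor or link may be time-shared. The shortest possible response time of device $n$ is

$$t_n=t_D+\tau_n+S/r_n(B). \tag{10}$$

## III. Convergence Analysis

Algorithm 1 has three sources of error: sampling of data, selection of devices, and staleness. Each is controlled by its own condition.

**Theorem 1.** *Let Assumption 1 and (2) hold, and suppose that*

$$\frac\kappa M\,\eta(P)^2\le\frac1{64^2},\qquad \max_n\kappa p_n\,\eta(k_n)^2\le\frac1{64^2},\qquad \kappa\sum_np_n\,\eta(2a_n)^2\le\frac1{64^2}. \tag{11}$$

*Then the output of Algorithm 1 satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{4\kappa}{e^{J/H}-1}\,\|\theta^*\|^2. \tag{12}$$

*Proof.* See Appendix A. □

**Remark 1.** The limit is the true minimizer, although the workloads $e_{n,h}$ differ across devices. There is no objective inconsistency [3] and no error floor.

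## IV. System Latency Minimization

### A. Problem Formulation

We compare against all protocols built from the operations of Section II-D. The parties know the system parameters and share a random seed. They may also write, instantly and at no cost, to a public control log of $o(d)$ bits in total as $d\to\infty$.

The seed and the log determine the *schedule*: which evaluations and transmissions occur, when, and with what resources. Query points, packet contents and the server's output are arbitrary measurable functions of the seed, the log, and what the party has already obtained. This class includes asynchronous methods, arbitrary local iterations, and selection based on reported update norms.

Let $T^*(\varepsilon)$ be the infimum of the deadlines $T$ with the following property. In every dimension there is a protocol that, for all losses satisfying Assumption 1, outputs by time $T$ a point with

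$$\mathbb P\big(\|\hat\theta-\theta^*\|\le\varepsilon\|\theta^*\|\big)\ge2/3. \tag{13}$$

This is the total latency problem of [1], with the learning algorithm also left free.

Define the increasing function $q(x)=1/\ln(1+x^{-1/2})$. It satisfies $\sqrt x\le q(x)\le1+\sqrt x$. The computation and bandwidth time constants are

$$T_C=q(\kappa/M)\max_n m_n\tau_n,\qquad T_B=\min_{\sum_nb_n\le B}\ \max_n\frac{q(\kappa p_n)\,S}{r_n(b_n)}. \tag{14}$$

The response time constant $T_R$ is the unique positive root of

$$\kappa\sum_np_n\big(e^{t_n/T_R}-1\big)^2=1. \tag{15}$$

Put $T_0=\max\{T_C,T_B,T_R\}$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Under Assumption 1, if $\max_np_n\le1/2$ and $0<\varepsilon\le1/(12M\kappa)$, then*

$$\frac1{176}\,T_0\ln\frac1\varepsilon\ \le\ T^*(\varepsilon)\ \le\ C\,T_0\ln\frac1\varepsilon. \tag{16}$$

*Algorithm 1 attains the upper bound, and needs no restriction on the $p_n$.*

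The next two subsections prove the two bounds.

### B. Order-Optimal Bandwidth and Computation Allocation

**Lemma 1.** *Let $H=2^{17}T_0/t_D$, and let $a_n$ be the smallest power of two that is at least $128t_n/t_D$. Let $k_n$ and $P$ be the largest powers of two not exceeding $H/(128q(\kappa p_n))$ and $H/(128q(\kappa/M))$, respectively. Then $H\ge1$, (2) and (11) hold, and Algorithm 1 can be run so that every slot has expected duration at most $2t_D$.*

*Proof.* See Appendix B. □

Let $J$ be the smallest multiple of $P$ with $e^{J/H}-1\ge24\kappa/\varepsilon^2$. By (12) and Markov's inequality, the accuracy requirement fails with probability at most $1/6$. Since $P\le H\ln(1+\sqrt M)$, the expected latency is at most

$$t_D+2t_D(P+J)=O\big(T_0\ln(1/\varepsilon)\big).$$

The latency exceeds six times this value with probability at most $1/6$. This proves the upper bound in (16).

**Remark 2.** The allocation defining $T_B$ equalizes the ratios in (14). The Lambert-$W$ inversion used in [1] gives

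$$b_n^*=\frac{-\Gamma_n\alpha_n}{W_{-1}(-\alpha_ne^{-\alpha_n})+\alpha_n},\qquad \alpha_n=\frac{q(\kappa p_n)S\ln2}{\Gamma_nT_B},\qquad \sum_nb_n^*=B.$$

When $\kappa p_n\ge1$, the rate of device $n$ is proportional to $\sqrt{m_n}$ up to a factor of two. Unlike the single-round allocation of [1], this one does not depend on processor speeds.

**Remark 3.** If $\kappa p_n\ge1$ for all $n$, then (15) gives $t_n/T_R\le\ln2$. Hence $T_R$ is within a factor $3/2$ of $(\kappa\sum_np_nt_n^2)^{1/2}$. A straggler contributes to this term according to its share of the data.

### C. Lower Bound for All Protocols

**Lemma 2.** *Let $\max_np_n\le1/2$ and $\varepsilon\le1/(12M)$. Suppose that a family of protocols meets (13) by time $T$ in every dimension. Then, for large $d$, there is a run in which*

1. *every sample is evaluated at least $q(\kappa/M)\ln(1/\varepsilon)/24$ times;*
2. *every device $n$ delivers at least $q(\kappa p_n)\ln(1/\varepsilon)/24$ packets.*

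*Moreover, $T\ge T_R\ln(1/\varepsilon)/176$. All of this holds even if a packet can carry unlimited information.*

*Proof.* See Appendix C. □

Part 1 gives $T\ge T_C\ln(1/\varepsilon)/24$. Let $\bar b_n$ be the time-averaged bandwidth of device $n$ in this run. Since $r_n$ is concave, the device sends at most $Tr_n(\bar b_n)$ bits. As $\sum_n\bar b_n\le B$, part 2 gives $T\ge T_B\ln(1/\varepsilon)/24$. This completes the proof of Theorem 2.

## V. Comparison with Round-Based Designs

A *round-based* protocol consists of non-overlapping rounds. In each round the server broadcasts, and then $K$ devices each evaluate $e$ sample gradients and upload one packet. The choice of devices and all update rules are arbitrary.

Consider $N\ge2$ identical devices with $m_n=N$, $\Gamma_n=\Gamma\ge B$ and $\kappa\ge N^2$. Put $u=S/(Nr_n(B/N))$, and let $t_D=u$ and $\tau_n=\sqrt N\,u$.

**Corollary 1.** *For this system and $\varepsilon\le1/(12M\kappa)$, a round-based protocol satisfying (13) in every dimension needs time*

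1. *$\Omega(N^{1/4})\,T^*(\varepsilon)$ if $K$ and $e$ are the same in all rounds;*
2. *$\Omega(N)\,T^*(\varepsilon)$ if every round includes a full local gradient.*

*Proof.* Write $\ell=\ln(1/\varepsilon)$. We have $S/r_n(B)\le(1+\log_2N)u\le2\sqrt N\,u$, so $t_n\le4\sqrt N\,u$. Also $T_R=q(\kappa)t_n$. It follows that $T_0\le8\sqrt{N\kappa}\,u$ and $T^*(\varepsilon)=O(\sqrt{N\kappa}\,u\ell)$.

Let $R$ be the number of rounds in the run given by Lemma 2. The last paragraph of Appendix C shows that $R=\Omega(\sqrt\kappa\,\ell)$.

In case 1, Lemma 2 also gives $RKe=\Omega(N\sqrt\kappa\,\ell)$. By concavity, $K$ uploads take at least $S/r_n(B/K)\ge Ku$ seconds. The latency is therefore at least

$$R(e\tau_n+Ku)\ge2\sqrt{R\cdot RKe\cdot\tau_nu}=\Omega(N^{3/4}\sqrt\kappa\,u\ell).$$

In case 2 it is at least $RN\tau_n=\Omega(N^{3/2}\sqrt\kappa\,u\ell)$. □

**Remark 4.** The polynomial loss in case 1 comes from using one round size. Algorithm 1 can also run synchronously, by pausing before each $h$-block for a round that collects its level-$h$ updates. By the load estimates in Appendix B, that round has expected length $O(ht_D)$. The latency bound then grows by a factor $O(\log P)$, which is $O(\log N)$ in this example.

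## VI. Conclusion

Under the assumptions of Theorem 2, the minimum latency of wireless FL is determined by the largest of three separate time constants. Local updates on several time scales meet all three limits, and no other local procedure improves the worst case by more than a constant factor. Reducing the problem to one repeated round can lose a polynomial factor.

The constant in the upper bound is large and has not been optimized, and we report no experiments. The characterization does not cover fading, compressed packets, or additional similarity between datasets.

## Appendix

### A. Proof of Theorem 1

For a scalar sequence $A$, write $\mathcal S[A]=\mathbb E\sum_{t=0}^{J-1}e^{t/H}A(t)$. If $A\ge0$, $A(t)=A_0$ for $t<0$, and $0\le s\le2h$, then

$$\mathcal S[A(\cdot-s)]\le(1+\eta(h))\,\mathcal S[A]+H\eta(h)A_0. \tag{17}$$

The ratio $\eta(h)/h$ is increasing. Also $\sum_{j\ge0}2^{-j/4}<6.3$ and $\sum_{j\ge0}2^{-j/2}<3.5$. From (3), (8) and the last condition in (11),

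$$\sum_hc_{n,h}\eta(h)\le1,\qquad \sum_h\beta_h\eta(h)\le\frac{7.3}{8}\mu+\frac{22}{64^2}\mu\le\mu. \tag{18}$$

Define

$$D_n(x,y)=\Phi_n(x)-\Phi_n(y)-\langle\nabla\Phi_n(y),x-y\rangle,\qquad \psi_n=D_n(\cdot,\theta^*).$$

The function $\psi_n$ is convex, nonnegative and $p_nL$-smooth. Put

$$V_h=\mathcal S\big[\|\theta-\theta(\cdot-h)\|^2\big],\qquad U_{n,h}=\mathcal S[D_n(X_{n,h},y_n)],\qquad I_n=\mathcal S[\langle\nabla\psi_n(y_n),\theta-\theta^*\rangle].$$

*Step 1: The server.* Write the last sum in (7) as $\sum_n\nabla\Phi_n(y_n(t))+\zeta(t)$. Subtract the identity $\mu\theta^*+\sum_n\nabla\Phi_n(\theta^*)=0$ from (7), and take the inner product with $\theta(t)-\theta^*$. Note that

$$2\langle\theta(t)-\theta(t-h),\theta(t)-\theta^*\rangle=\|\theta(t)-\theta^*\|^2-\|\theta(t-h)-\theta^*\|^2+\|\theta(t)-\theta(t-h)\|^2.$$

Applying $\mathcal S$, (17) and (18) gives

$$\frac\mu2\mathcal S\big[\|\theta-\theta^*\|^2\big]+\frac12\sum_h\beta_hV_h+\sum_nI_n+\mathcal S[\langle\zeta,\theta-\theta^*\rangle]\le\frac{\mu H}2\|\theta^*\|^2. \tag{19}$$

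*Step 2: The devices.* Since $y_n$ is constant on $a_n$-blocks, we may replace $\theta$ by $[\theta]_{a_n}$ in $I_n$. By (4),

$$[\theta]_{a_n}-\theta^*=C_n(x_n-y_n)-\sum_hc_{n,h}(X_{n,h}-y_n)-(\theta^*-y_n).$$

Apply $\langle\nabla\psi_n(y),w-y\rangle=\psi_n(w)-\psi_n(y)-D_n(w,y)$ to each term. The values $\psi_n(y_n)$ cancel. Dropping $D_n(\theta^*,y_n)\ge0$ leaves

$$\langle\nabla\psi_n(y_n),[\theta]_{a_n}-\theta^*\rangle\ge C_n\psi_n(x_n)-\sum_hc_{n,h}\psi_n(X_{n,h})-C_nD_n(x_n,y_n)+\sum_hc_{n,h}D_n(X_{n,h},y_n).$$

Averaging over $h$-blocks commutes with a shift by $2h$. Jensen's inequality on each block therefore gives

$$\mathcal S[\psi_n(X_{n,h})]\le\mathcal S[\psi_n(x_n(\cdot-2h))].$$

By (17) and (18), the first two terms on the right side above contribute at least $-H\psi_n(0)$ in total.

Next, $x_n-y_n=[\theta-\theta(\cdot-2a_n)]_{a_n}/C_n$ and $1/C_n\le11\eta(a_n)$. Smoothness and Jensen's inequality give

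$$C_n\mathcal S[D_n(x_n,y_n)]\le\tfrac{11}2Lp_n\eta(a_n)V_{2a_n}.$$

Sum over $n$, using (8) and $\sum_n\psi_n(0)\le L\|\theta^*\|^2/2$. We obtain

$$\sum_nI_n\ge-\frac{LH}2\|\theta^*\|^2-\frac14\sum_h\beta_hV_h+\sum_{n,h}c_{n,h}U_{n,h}. \tag{20}$$

*Step 3: The noise.* Write $\zeta=\zeta_1+\sum_{2\le h<P}\zeta_h$, where

$$\zeta_1=\sum_{n,h}\Big(\frac{\xi_{n,h}}{\rho_{n,h}}-1\Big)g_{n,h},\qquad \zeta_h=\sum_{n:\,h\in\mathcal H_n}\big(g_{n,h}-\nabla\Phi_n(Y_{n,h})+\nabla\Phi_n(Y_{n,2h})\big).$$

The samples drawn for an $h$-block are independent of all models broadcast before that block. Those models include $\theta(t-h)$ for each $t$ in the block, and they determine the query points. Likewise, the variables $\xi_{n,h}(t)$ are independent of $\theta(t-1)$ and of the updates used in slot $t$.

Thus $\mathbb E\langle\zeta_h(t),\theta(t-h)-\theta^*\rangle=0$ for every $h$, including $h=1$. Young's inequality gives

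$$\mathcal S[\langle\zeta,\theta-\theta^*\rangle]\ge-\frac14\sum_h\beta_hV_h-\sum_{h<P}\frac{\mathcal S[\|\zeta_h\|^2]}{\beta_h}. \tag{21}$$

For a convex $L$-smooth function, $\|\nabla f(x)-\nabla f(y)\|^2$ is at most $2L$ times its Bregman divergence. Put $\Delta_{n,h}=D_n(X_{n,h},y_n)+D_n(X_{n,2h},y_n)$. Comparing both gradients with $\nabla f_i(y_n)$ gives

$$\frac1{m_n}\sum_{i\in\mathcal D_n}\|\nabla f_i(Y_{n,h})-\nabla f_i(Y_{n,2h})\|^2\le\frac{4L}{p_n}\Delta_{n,h}.$$

Given the query points, $g_{n,h}$ therefore has second moment at most $4Lp_n\Delta_{n,h}$. Its variance is at most

$$\frac{4Lp_n\Delta_{n,h}}{e_{n,h}}\le\frac{4L}M\Big(\frac Ph\Big)^{3/2}\Delta_{n,h}.$$

The variances add by conditional independence. So the last sum in (21) is at most $\sum_n\sum_{h\in\mathcal H_n,\,h<P}\lambda_{n,h}(U_{n,h}+U_{n,2h})$, where

$$\lambda_{n,h}=\frac{4L(P/h)^{3/2}}{M\beta_h}+\mathbf 1_{h<k_n}\frac{4Lp_n}{\rho_{n,h}\beta_1}\le32\,\eta(h)\Big(\frac\kappa M\Big(\frac Ph\Big)^{7/4}+\mathbf 1_{h<k_n}\kappa p_n\Big(\frac{k_n}h\Big)^{3/2}\Big).$$

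The last step uses $h\eta(1)\le\eta(h)$.

If $2h\le k$, then $\eta(h)\eta(2h)\le2(h/k)^2\eta(k)^2$. Apply this with $k=P$ and $k=k_n$, and use (11):

$$\lambda_{n,h}\le\frac{(h/P)^{1/4}+\mathbf 1_{h<k_n}(h/k_n)^{1/2}}{64\,\eta(2h)}\le\frac12\min\{c_{n,h},c_{n,2h}\}.$$

Hence the last sum in (21) is at most $\sum_{n,h}c_{n,h}U_{n,h}$.

*Step 4: Conclusion.* Substitute (20) and (21) into (19). All terms in $V_h$ and $U_{n,h}$ cancel, and

$$\mathcal S\big[\|\theta-\theta^*\|^2\big]\le H(1+\kappa)\|\theta^*\|^2.$$

Since $H\ge1$, the total weight $\sum_{t=0}^{J-1}e^{t/H}$ is at least $H(e^{J/H}-1)/2$. Jensen's inequality gives (12). □

### B. Proof of Lemma 1

*Parameters.* Write $q_n=q(\kappa p_n)$. Equation (15) implies $t_nq_n\le T_R$ and $t_D\le T_R$. Thus $H\ge1$ and

$$k_n>\frac{512\,T_0}{q_nt_D}\ge\frac{512\,t_n}{t_D}>2a_n,\qquad P>\frac{512\,T_0}{q(\kappa/M)\,t_D}\ge\frac{512\,m_n\tau_n}{t_D}. \tag{22}$$

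Also $k_n\le P$, because $p_n\ge1/M$. This proves (2).

For $0\le\lambda\le1$ we have $e^{\lambda y}-1\le\lambda(e^y-1)$. Therefore

$$\eta(k_n)\le e^{1/(64q_n)}-1\le(\kappa p_n)^{-1/2}/64,$$

and similarly $\eta(P)\le(M/\kappa)^{1/2}/64$. Finally, $4a_n/H\le t_n/(128T_R)$, so $\eta(2a_n)\le(e^{t_n/T_R}-1)/128$. Together with (15), this proves (11).

*Computation.* A level-$h$ update needs at most $2(1+m_n(h/P)^{3/2})$ evaluations. Spread them evenly over $h/2$ slots, each of which lasts at least $t_D$. Even if all levels are active, the required share of the processor is at most

$$\sum_{h\in\mathcal H_n}\frac{4\tau_n(1+m_n(h/P)^{3/2})}{ht_D}\le\frac{8\tau_n}{a_nt_D}+\frac{14m_n\tau_n}{Pt_D}\le\frac1{16}+\frac{14}{512}<1.$$

*Bandwidth.* Spread each level-$h$ packet evenly over its $h/2$ slots. Suppose that $h$ is the smallest level that device $n$ transmits in a given slot. To finish that slot in time $t_D$, it needs a rate of at most $4S/(ht_D)\le r_n(B)/32$.

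We first bound the bandwidth needed for such rates. Put $s=\Gamma_n/b$. Since $r_n(B)\le\Gamma_n/\ln2$, the inequality $r_n(b)\le r_n(B)/32$ implies $\ln(1+s)/s\le1/32$. Hence $s>148$ and $\ln(1+s)>5$. It follows that

$$\frac{d\ln r_n}{d\ln b}=1-\frac s{(1+s)\ln(1+s)}\ge\frac45.$$

So $r_n^{-1}(\lambda y)\le\lambda^{5/4}r_n^{-1}(y)$ whenever $\lambda\ge1$ and $\lambda y\le r_n(B)/32$.

Let $(b_n^*)$ attain $T_B$. By (22) and concavity,

$$\frac{4S}{k_nt_D}\le\frac{r_n(b_n^*)}{128}\le r_n\Big(\frac{b_n^*}{128}\Big).$$

A level $h<k_n$ is active with probability at most $(h/k_n)^{3/2}$. The expected bandwidth requested by device $n$ in a slot is therefore at most

$$\frac{b_n^*}{128}\Big(1+\sum_{h<k_n}(h/k_n)^{3/2}(k_n/h)^{5/4}\Big)\le\frac{7b_n^*}{128}.$$

Let $W$ be the total request in the slot. If $W>B$, multiply every request by $B/W$ and lengthen the slot by the factor $W/B$. By concavity, all bits are still delivered. The iterates do not depend on the slot lengths. The expected length is at most $t_D(1+\mathbb EW/B)\le2t_D$. □

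### C. Proof of Lemma 2

*Step 1: Chains.* A chain is specified by nonempty sets of samples $\mathcal A,\mathcal B$ and integer lags $s_i\ge1$ for $i\in\mathcal A$. It has its own coordinates $v_j,w_j$ of *index* $j\ge1$. For $j\le0$, $w_j=Ae^{-\gamma j}$ is a constant, with $A$ and $\gamma$ chosen below. We add

$$\frac L{16}\sum_{j\ge1}(v_j-w_{j-s_i})^2\ \text{ to }f_i\ \ (i\in\mathcal A),\qquad \frac L{16}\sum_{j\ge1}(w_j-v_j)^2\ \text{ to }f_i\ \ (i\in\mathcal B).$$

Call each square a *link*. The links in each sum form a matching, so the chain contributes a Hessian of norm at most $L/2$ to any $f_i$.

Put $\sigma=L/(8M)$, $\sigma_A=\sigma|\mathcal A|$, $\sigma_B=\sigma|\mathcal B|$ and $\Sigma=\sigma_A+\sigma_B+\mu$. The stationarity equations of $F$ on this chain are

$$\Sigma v_j=\sigma_Bw_j+\sigma\sum_{i\in\mathcal A}w_{j-s_i},\qquad \Sigma w_j=\sigma_Bv_j+\sigma\sum_{i\in\mathcal A}v_{j+s_i}.$$

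By the intermediate value theorem, some $\gamma>0$ satisfies

$$\Sigma^2=\Big(\sigma_B+\sigma\sum_{i\in\mathcal A}e^{\gamma s_i}\Big)\Big(\sigma_B+\sigma\sum_{i\in\mathcal A}e^{-\gamma s_i}\Big).$$

For this $\gamma$, the equations are solved by $w_j=Ae^{-\gamma j}$, with $v_j$ a fixed multiple of $w_j$. Choose $A$ so that this minimizer has norm one. Its part with indices above $j$ then has norm $e^{-\gamma j}$.

Expand the product and use $\sum_ie^{\gamma s_i}\sum_ie^{-\gamma s_i}\ge|\mathcal A|^2$. This gives

$$\sigma\sum_{i\in\mathcal A}\sinh^2(\gamma s_i/2)\le\frac{\mu(2\sigma_A+2\sigma_B+\mu)}{4\sigma_B}. \tag{23}$$

*Step 2: The instance.* Take the following $M+N+1\le3M$ chains, on disjoint coordinates.

- For each sample $i$, a *sample chain* with $\mathcal A=\mathcal B=\{i\}$ and lag 1.
- For each device $n$, a *device chain* with $\mathcal A=\mathcal D_n$, $\mathcal B$ its complement, and lag 1.
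- One *delay chain*, defined below.

In the first two types $\sigma_B\ge\sigma_A$. Let $x=8\sigma_A/\mu$, which equals $\kappa/M$ or $\kappa p_n$. Then (23) gives $\cosh(\gamma/2)\le1+4/x$, that is, $\sinh(\gamma/4)\le\sqrt{2/x}$. Hence $e^{\gamma/4}\le1+3x^{-1/2}\le(1+x^{-1/2})^3$, and

$$\gamma\le12/q(x). \tag{24}$$

For the delay chain, split the devices into two groups, each with total weight at least $1/3$. This is possible because $p_n\le1/2$. One group $\mathcal G$ contributes at least $1/2$ to the left side of (15). Let $\mathcal A$ be its samples and $\mathcal B$ the rest. With $t_{\min}=\min_nt_n$, give the samples of device $n\in\mathcal G$ the lag $s_n=\lfloor t_n/t_{\min}\rfloor\ge t_n/(2t_{\min})$.

Here $\sigma_B\ge L/24$, $\sigma_A+\sigma_B=L/8$ and $\mu\le L$. So (23) yields

$$\kappa\sum_{n\in\mathcal G}p_n\sinh^2(\gamma s_n/2)\le60.$$

Put $\lambda=\gamma T_R/(4t_{\min})$. If $\lambda\ge1$, then $\sinh(\gamma s_n/2)\ge\frac\lambda2(e^{t_n/T_R}-1)$, and so $\lambda^2/8\le60$. In all cases $\lambda\le22$, and therefore

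$$\gamma\le88\,t_{\min}/T_R. \tag{25}$$

*Step 3: Progress along a fixed schedule.* Give each party a set of *exposed* coordinates, initially empty. Suppose that a device starts evaluating $f_i$ when its set is $Z$. On completion it gains every coordinate joined by a link of $f_i$ to $Z$ or to a constant. A packet passes on the set that its sender held when transmission started. These sets depend only on the schedule.

For each chain, let $j$ be the largest index exposed to the server by time $T$, or $0$ if there is none.

(a) In the chain of sample $i$, only evaluations of $f_i$ raise the largest index, and each raises it by at most one. So $j$ is at most the number of these evaluations.

(b) In the chain of device $n$, the other devices hold only links between equal indices. The links of device $n$ form a single matching. However many evaluations it makes, it holds only coordinates that it has received and the partners of received coordinates or constants. Each of its packets thus raises the largest index held elsewhere by at most one. So $j$ is at most the number of its delivered packets.

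(c) In the delay chain, the server's largest index at time $t$ is at most $t/t_{\min}$. Indeed, the links of each device again form a single matching. A device $n$ can therefore exceed an index that it has received, or the index of a constant, by at most $t_n/t_{\min}$. Returning the larger index requires a broadcast, an evaluation and an upload in succession, which take at least $t_n$. For constants, the broadcast is the initial one. Induction over the deliveries gives $j\le T/t_{\min}$.

*Step 4: Arbitrary protocols.* Delete all coordinates above a large index, together with their links, and let $d_0$ coordinates remain. By strong convexity and exponential decay, this changes the minimizer by an arbitrarily small amount. Identify the coordinates with a uniformly random orthonormal $d_0$-frame in $\mathbb R^d$.

Each link now has the form $z(\theta)^2$ with $z$ affine. Put $\varrho(\theta)=\sqrt{1+\|\theta\|^2}$. For a small $\delta>0$, replace the link by

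$$\big(|z(\theta)|-\delta\varrho(\theta)\big)_+^2.$$

We have $\|\nabla\varrho\|\le1$, $\|\nabla^2\varrho\|\le1/\varrho$ and $|z|=O(\varrho)$. The modified link has a locally Lipschitz gradient. Almost everywhere, its Hessian is either zero or $2\nabla z\nabla z^{\mathsf T}+O(\delta)$. The implied constants do not depend on $d$ or on the frame.

Add a term $O(\delta)\|\theta\|^2$ to each loss to make it convex. For small $\delta$ it is also $L$-smooth. The gradient of $F$ has changed by $O(\delta)\varrho(\theta)$, so its minimizer has moved by $O(\delta)$.

Fix the seed and one possible content of the log. This fixes the schedule, which completes at most $\sum_nT/\tau_n$ evaluations. Consider an *ideal run*, in which an evaluation started with exposed set $Z$ omits every link between two coordinates outside $Z$. By induction, each query and the output depend only on the frame vectors exposed to the party that produces them.

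Condition on those vectors. Any other frame vector $\nu$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. For the query or output $\theta$, the spherical cap bound gives

$$\mathbb P\big(|\langle\nu,\theta\rangle|\ge\delta\varrho(\theta)/2\big)\le2e^{-(d-d_0)\delta^2/8}.$$

Take a union bound over the frame vectors, the evaluations, the output and the $2^{o(d)}$ logs. With probability $1-o(1)$, none of these events occurs. Every omitted link then vanishes near the corresponding query. By induction, the real run coincides with the ideal run for its own log.

The protocol succeeds with probability at least $2/3$ for every frame. For large $d$, some run is therefore both successful and of the kind just described. In that run $\|\hat\theta\|\le2\|\theta^*\|$, so the coordinates of $\hat\theta$ not exposed to the server have total norm $O(\delta)$.

The minimizer of the original instance has norm at most $\sqrt{3M}$. Choose the truncation index large enough, and then $\delta$ small enough. Success then implies, for every chain,

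$$e^{-\gamma j}\le2\varepsilon\sqrt{3M}\le\sqrt\varepsilon,\qquad\text{that is,}\qquad j\ge\frac{\ln(1/\varepsilon)}{2\gamma}. \tag{26}$$

Combining (26) with (24), (25) and (a)–(c) proves the lemma. □

For identical devices, all lags in the delay chain equal one and $T_R=q(\kappa)t_{\min}$. Each round of a round-based protocol then raises the server's index by at most one. By (25) and (26), the same run has at least $q(\kappa)\ln(1/\varepsilon)/176$ rounds, as used in Corollary 1.
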